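# Data Source Selection for Bayesian Linear Classification: A Leave-One-Out Information Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server that can recruit only $c$ data sources wants those that most reduce the test error. For classification this reduction is not submodular, and existing guarantees concern surrogate objectives or restrict the data. We prove a guarantee on the error itself, for linear classifiers with a Gaussian prior. Each source has at most $n$ examples, any known feature distribution, and any known log-concave threshold noise, including logistic, probit and noiseless labels. The error is the expected squared error of the logit, and $\kappa$ is the condition number of the test features after whitening by the prior. A randomized polynomial-time local search has approximation ratio $O(\kappa\ln(en))$, up to an arbitrarily small additive term. The ratio does not depend on the dimension, the budget, the noise levels or the heterogeneity. For isotropic Gaussian test points, the guarantee extends to the accuracy of a posterior sample, up to a term exponentially small in the dimension. In contrast, every algorithm that only queries the error reduction, polynomially often and to inverse polynomial precision, has ratio $\Omega(c)$, even when $\kappa=1$ and $n$ is polynomial in $c$.

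**Keywords:** Federated learning · Data source selection · Submodularity · Mutual information

## 1 Introduction

Federated learning trains one model on data held by many owners, and a budget usually limits how many of them take part. Zhang et al. [21] proposed to choose them greedily by their effect on generalization error. Their submodularity analysis covers Gaussian sources with a common mean, equal sizes and similar variances. Their application, however, is classification with dissimilar and noisy sources. This leaves open whether an efficient method can guarantee a good test error in such a setting.

Earlier guarantees are of two kinds. The first kind concerns a surrogate objective. Mutual information is submodular [11], which gives BatchBALD [10] the factor $1-1/e$ of [17], but only for the information collected. Other methods optimize a linearized model [13], or relate Fisher information to risk under distributional assumptions and with enough labels [6]. The second kind concerns the error itself in linear regression [1, 5, 16]. There, the bounds obtained from approximate submodularity [1, 5] vanish as the signal-to-noise ratio grows.

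We seek a guarantee on the classification error under arbitrary feature heterogeneity. Total information can greatly overstate what a model has learned, since ever finer knowledge of one direction adds information but hardly reduces error. We show that the *leave-one-out* information of the examples never overstates it by more than a constant. This is the quantity that a local search controls. Our results are as follows.

- For a Gaussian prior and binary labels with log-concave threshold noise, the leave-one-out informations of the examples sum to at most an absolute constant times the reduction in posterior variance (Lemma 2).
- In this model, with known feature and noise distributions, swap search on information is an $O(\kappa\ln(en))$-approximation for the error reduction, up to a small additive term (Theorem 2). The ratio is constant for bounded $n$ and $\kappa$, which includes choosing single points to label. With $O(\kappa c\ln(en)/\gamma)$ sources the ratio is $1+\gamma$. To our knowledge, this is the first such guarantee for classification that restricts neither the source features nor the signal strength.
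- For isotropic Gaussian test points, the guarantee transfers to the test accuracy of a posterior sample, with a further additive loss $e^{-d}$ in dimension $d$ (Theorem 3).
- Polynomially many queries to the error reduction, with inverse polynomial precision, give only ratio $\Omega(c)$ on instances where our ratio is $O(\ln c)$ (Theorem 4).

Several ingredients are borrowed. Lemma 2 starts from the integration by parts used in fingerprinting and score attacks [4]. It is closest in spirit to Haussler, Kearns and Schapire [9], who bound learning curves by information gain and VC dimension. In our bound the achieved error reduction replaces the dimension. Theorem 1(a) is a standard form of Talagrand's transport inequality [20]. Swap search is classical [17], and [14] analyzes it for linear designs. Theorem 4 uses the hidden-set method of [15].

## 2 Problem Statement

### 2.1 Data Source Selection for Classification

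The unknown classifier is $\theta\sim\mathcal N(0,I_d)$. A federation $\mathcal F$ has $N$ sources, each with at most $n$ examples. Example $j$ has a feature $x_j\in\mathbb R^d$ and a label

$$y_j=\mathbf 1[\langle x_j,\theta\rangle>\xi_j].$$

The threshold $\xi_j$ has a log-concave law, which may be a point mass. Logistic, Gaussian and constant thresholds give logistic, probit and noiseless labels.

We call $x_j$ together with the law of $\xi_j$ the *design* of the example. The designs are independent of $\theta$ and may have any joint distribution. Given the designs, the thresholds are independent of each other and of $\theta$. When selecting, the server can simulate this model but has seen no real labels.

Training on $F\subseteq\mathcal F$ returns the posterior mean $\omega_F$ given the designs and labels of $F$. Let $W$ be the second moment matrix of the test features, scaled so that $\kappa^{-1}I\preceq W\preceq I$. The squared logit error of a model $\omega$ is $L(\omega)=(\omega-\theta)^\top W(\omega-\theta)$. The *gain* of $F$ is

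$$g(F)=\mathbb E L(\omega_\emptyset)-\mathbb E L(\omega_F)=\mathbb E\,\omega_F^\top W\omega_F. \tag{1}$$

Unlike [21], we measure test error rather than the generalization gap, and we use the Bayes-optimal model rather than an average of local models. An affine change of variables reduces any prior $\mathcal N(\omega_0,\Sigma_0)$ with $\Sigma_0\succ0$ to this setting. Then $\kappa$ is the condition number of $\Sigma_0^{1/2}W\Sigma_0^{1/2}$.

**Definition 1.** *Static selection asks for a set attaining $\mathrm{OPT}=\max_{|F|\le c}g(F)$. Dynamic selection asks the same at each time $t$, among the available sources $\mathcal F_t\subseteq\mathcal F$.*

We write $C$ for absolute constants, and $A\lesssim B$ for $A\le CB$. Information is measured in nats.

### 2.2 Submodularity Analysis of Data Source Selection

Let $h(F)$ be the mutual information between $\theta$ and the labels of $F$, conditional on the designs. Labels are independent given $\theta$ and the designs. Hence information is monotone and submodular, both in the sources and in the individual examples [11]. The gain is monotone but not submodular (Sec. 4.2). It is nevertheless controlled by the marginals of $h$ from both sides.

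**Theorem 1.** *For all $F,F'\subseteq\mathcal F$:*

*(a)* $\;g(F\cup F')-g(F)\le 2\big(h(F\cup F')-h(F)\big)$;

*(b)* $\;\sum_{i\in F}\big(h(F)-h(F\setminus i)\big)\le C\kappa\ln(en)\,g(F)$.

The logarithm in (b) is necessary. A source with $n$ noiseless thresholds at equally spaced quantiles of one coordinate has $h=\ln(n+1)$ and $g\le1$.

We use standard properties of log-concavity [18]. It is preserved by products, marginals and convolutions. The distribution and survival functions of a log-concave law on $\mathbb R$ are log-concave, so its hazard rate is nondecreasing. We begin with a single label.

**Lemma 1.** *Let $z$ and $\xi$ be independent real variables with log-concave densities $q$ and $f$, where $f$ is smooth and positive. Put $y=\mathbf 1[z>\xi]$ and $m_b=\mathbb E[z\mid y=b]$. Then*

$$I(z;y)\lesssim u,\qquad\text{where}\quad u=\mathbb E f(z)\cdot(m_1-m_0).$$

*Proof.* Let $\Psi$ be the distribution function of $\xi$, and let $p=\mathbb E\Psi(z)$. Both sides are unchanged by a common affine transformation of $z$ and $\xi$, including a reflection. So we may assume $\mathbb Ez=0$, $\mathbb Ez^2=1$ and $\Psi(0)\le\frac12$. By [12, Lemmas 5.4, 5.5 and 5.7],

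$$\Pr(z\ge0),\ \Pr(z\le0)\ge\tfrac1e,\qquad q\le1,\qquad q(0)\ge\tfrac18,\qquad \Pr(|z|>t)\le e^{1-t}.$$

In particular, the events $z\ge\frac1{2e}$ and $z\le-\frac1{2e}$ each have probability at least $\frac1{2e}$.

Put $D=\mathbb E|\Psi(z)-\Psi(0)|$, so that

$$D=\int_0^\infty f(t)\Pr(z>t)\,dt+\int_{-\infty}^0 f(t)\Pr(z<t)\,dt.$$

Monotonicity of the hazard rate gives $q(t)\ge\Pr(z>t)/8$ for $t\ge0$, and symmetrically for $t\le0$. Thus $\mathbb Ef(z)\ge D/8$.

On each half-line, $|z|$ and $|\Psi(z)-\Psi(0)|$ both increase with $|z|$. Chebyshev's association inequality, applied on each half-line, gives

$$\mathbb E\,z\Psi(z)=\mathbb E\,|z|\,|\Psi(z)-\Psi(0)|\gtrsim D.$$

Since $m_1-m_0=\mathbb E\,z\Psi(z)/(p(1-p))$, we obtain

$$u\gtrsim \frac{D^2}{p(1-p)}. \tag{2}$$

The hazard rate of $\xi$ is at least $f(0)$ on $[0,\infty)$. Therefore $\Psi(t)-\Psi(0)\ge\frac12(1-e^{-f(0)t})$ for $t\ge0$, and

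$$D\gtrsim\min\{f(0),1\}. \tag{3}$$

*Case 1: $f(0)\le\Psi(0)/4$.* For $t\le0$, the hazard rate of $\xi$ gives $f(t)\le f(0)/(1-\Psi(0))\le2f(0)$. For $t\ge0$, log-concavity gives $\Psi(t)\le\Psi(0)e^{tf(0)/\Psi(0)}$. Together these imply, for every $t$,

$$|\Psi(t)-\Psi(0)|\le2f(0)|t|e^{|t|/4}.$$

The tail bound and (3) yield $\operatorname{Var}\Psi(z)\lesssim f(0)^2\lesssim D^2$. Bounding relative entropy by the $\chi^2$-divergence and using (2),

$$I(z;y)\le\frac{\operatorname{Var}\Psi(z)}{p(1-p)}\lesssim u.$$

*Case 2: $f(0)>\Psi(0)/4$.* By (3), $\Psi(0)\lesssim D$. Hence $p\le\Psi(0)+D\lesssim D$, and (2) gives $p\lesssim u$. We now bound the two terms of

$$I(z;y)=\mathbb E\,\Psi(z)\ln\frac{\Psi(z)}p+\mathbb E\,(1-\Psi(z))\ln\frac{1-\Psi(z)}{1-p}.$$

The second is at most $(1-p)\ln\frac1{1-p}\le p$. The first is at most $p\ln(\Psi(m_1)/p)$, by Jensen's inequality conditional on $y=1$.

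The function $R(t)=\mathbb E\Psi(z+t)$ is log-concave, with $R(0)=p$ and $R'(0)=\mathbb Ef(z)$. Since $\Pr(z\ge0)\ge1/e$,

$$\Psi(m_1)/e\le R(m_1)\le p\exp\big(m_1\mathbb Ef(z)/p\big).$$

So the first term is at most $p+m_1\mathbb Ef(z)$, which is at most $p+u$ because $m_0\le0$. Thus $I(z;y)\le2p+u\lesssim u$. ∎

The next lemma is our main inequality.

**Lemma 2.** *For every finite set $T$ of examples with fixed designs,*

$$\sum_{j\in T}I(\theta;y_j\mid y_{T\setminus j})\lesssim\mathbb E\,\big\|\mathbb E[\theta\mid y_T]\big\|^2. \tag{4}$$

*Proof.* Discard examples with $x_j=0$, since they affect neither side. We may also assume that each $\xi_j$ has a smooth positive density $f_j$. Indeed, add independent Gaussian noise of vanishing variance to the thresholds. The likelihoods $p(y\mid\theta)$ converge for almost every $\theta$. There are finitely many label vectors, so both sides of (4) converge.

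Write $m(y)=\mathbb E[\theta\mid y]$ and $z_j=\langle x_j,\theta\rangle$. Gaussian integration by parts gives

$$\mathbb E\|m(y)\|^2=\sum_y\big\langle m(y),\mathbb E[\theta\,p(y\mid\theta)]\big\rangle=\sum_y\big\langle m(y),\mathbb E\nabla_\theta p(y\mid\theta)\big\rangle.$$

The likelihood is a product. Its $j$-th factor has gradient $f_j(z_j)x_j$ if $y_j=1$, and $-f_j(z_j)x_j$ if $y_j=0$. Pairing label vectors that differ only at $j$ gives the identity

$$\mathbb E\|m(y)\|^2=\sum_{j\in T}\mathbb E\Big[\mathbb E[f_j(z_j)\mid y_{T\setminus j}]\;\big\langle x_j,\ m(y_{T\setminus j},1)-m(y_{T\setminus j},0)\big\rangle\Big].$$

Given $y_{T\setminus j}$, the posterior of $\theta$ is log-concave, and so is the law of $z_j$. The expression in the outer brackets is exactly the quantity $u$ of Lemma 1 for this law. Finally, $y_j$ depends on $\theta$ only through $z_j$. Applying Lemma 1 to each term proves (4). ∎

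*Proof of Theorem 1.* Fix the designs, and average over them at the end.

(a) The posterior $\mu$ given the labels of $F$ is the standard Gaussian reweighted by a log-concave function. By the Brascamp–Lieb inequality [2], every exponential tilt of $\mu$ has covariance at most $I$. Hence

$$\ln\mathbb E_\mu e^{\langle v,\theta-\omega_F\rangle}\le\|v\|^2/2\quad\text{for all }v.$$

Let $\mu'$ be the posterior given the labels of $F\cup F'$. The variational formula for relative entropy, with $v=\omega_{F\cup F'}-\omega_F$, gives $\|v\|^2\le2\,\mathrm{KL}(\mu'\|\mu)$. By orthogonality of conditional expectations,

$$g(F\cup F')-g(F)=\mathbb E\,v^\top Wv\le2\,\mathbb E\,\mathrm{KL}(\mu'\|\mu)=2\big(h(F\cup F')-h(F)\big).$$

(b) Pad each source with zero features so that it has exactly $n$ examples. Order the examples of each source uniformly and independently. Let $j(i,r)$ be the $r$-th example of source $i$. Let $T_r$ consist of the first $r$ examples of every source in $F$. The chain rule and submodularity of information give

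$$h(F)-h(F\setminus i)\le\sum_{r=1}^n\mathbb E\,I\big(\theta;y_{j(i,r)}\mid y_{T_r\setminus j(i,r)}\big).$$

Given $T_r$, the index $j(i,r)$ is uniform among the $r$ examples of source $i$ in $T_r$. Summing over $i$ and applying Lemma 2,

$$\sum_{i\in F}\big(h(F)-h(F\setminus i)\big)\le\sum_{r=1}^n\frac1r\,\mathbb E\sum_{j\in T_r}I(\theta;y_j\mid y_{T_r\setminus j})\lesssim\sum_{r=1}^n\frac1r\,\mathbb E\|\omega_F\|^2.$$

The last step also uses that more labels can only increase the second moment of the posterior mean. To finish, note that $\mathbb E\|\omega_F\|^2\le\kappa g(F)$. ∎

## 3 Data Source Selection Algorithms

Theorem 1 suggests searching with $h$, although the objective is $g$. We count real arithmetic operations. Drawing an example's design or threshold, and evaluating a threshold distribution function, each have unit cost.

### 3.1 Static Data Source Selection

The algorithm takes a size $k\le N$ and an accuracy $\varepsilon>0$, and sets $\delta=\varepsilon/(10c)$. It has two components.

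- **Swap Search.** Start with any $k$ sources. Replace one selected source by one unselected source whenever the estimated information rises by more than $3\delta$. Stop when no such swap exists.
- **Information Estimation.** Estimate each required value of $h$ to within $\delta$ by simulation, as described in the proof below.

**Theorem 2.** *The algorithm runs in time polynomial in $N,n,d$ and $1/\varepsilon$. With probability at least $0.99$, it returns a set $F$ of $k$ sources such that*

$$g(F)\ \ge\ \frac{\mathrm{OPT}-\varepsilon}{1+C\kappa\,(c/k)\ln(en)}. \tag{5}$$

Taking $k=c$ gives ratio $O(\kappa\ln(en))$. Taking $k\ge C\kappa c\ln(en)/\gamma$ gives ratio $1+\gamma$ against the best $c$ sources.

*Proof.* **Approximation Ratio.** Suppose all estimates are accurate. At termination, no swap raises $h$ by more than $5\delta$. For $i\in F$ and $o\notin F$, submodularity therefore gives

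$$h(F\cup o)-h(F)\le h((F\setminus i)\cup o)-h(F\setminus i)\le h(F)-h(F\setminus i)+5\delta.$$

Averaging over $i\in F$ and using Theorem 1(b),

$$h(F\cup o)-h(F)\le C\kappa\ln(en)\,g(F)/k+5\delta.$$

Let $F^*$ be optimal. Monotonicity of $g$, Theorem 1(a) and submodularity of $h$ give

$$\mathrm{OPT}\le g(F)+2\sum_{o\in F^*\setminus F}\big(h(F\cup o)-h(F)\big)\le\Big(1+2C\kappa\frac ck\ln(en)\Big)g(F)+\varepsilon.$$

**Time Complexity.** Every accepted swap raises $h$ by at least $\delta$, and $0\le h\le kn$. There are thus at most $kn/\delta$ swaps, each needing $O(Nk)$ estimates.

It remains to compute an estimate. For a set with $m\le kn$ labels,

$$h=\mathbb E[\ln p(y\mid\theta)-\ln p(y)],$$

where both probabilities are conditional on the designs. Each of $-\ln p(y\mid\theta)$ and $-\ln p(y)$ is nonnegative, and exceeds $m+t$ with probability at most $e^{-t}$. So polynomially many simulated draws suffice, provided we compute each $p(y)$ within a factor $e^{\pm\delta/2}$. Up to a known factor, $p(y)$ is the integral of the log-concave function

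$$\phi(w)=e^{-\|w\|^2/2}p(y\mid w).$$

We reduce this integral to a volume. Fix $\eta\in(0,\frac12)$ and put $r=\eta/m$. With probability at least $1-\eta$, moving the simulated $\theta$ by at most $r$ changes no label, because the Gaussian density is bounded. Given $\theta$, the probability that this happens and the labels equal a given $y$ is at most $\inf_{\|w-\theta\|\le r}p(y\mid w)$. Summing over $y$ shows that this infimum is at least $\eta2^{-m}$ with probability at least $1-2\eta$. Also $\|\theta\|^2\le d/\eta$ with probability at least $1-\eta$.

Choose $\eta$ inverse polynomial, so that these events hold in all draws with high probability. Then $-\ln\phi$ is polynomially bounded on a known ball of radius $r$. For a polynomially large integer $s$, consider the convex body

$$K=\{(w,w')\in\mathbb R^d\times\mathbb R^s:\ \|w'\|_\infty\le1+\ln\phi(w)/s\}.$$

It contains a known ball of radius $r$ and lies in a ball of radius $\sqrt{3s}$. Its volume is $2^s\int(1+\ln\phi/s)_+^s$.

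This integrand is at most $\phi$. It is at least $\phi\exp(-s^{-1/3})$ wherever $\ln\phi\ge-s^{1/3}$. The remaining region contributes at most $\exp(-s^{1/3}/2)(4\pi)^{d/2}$ to $\int\phi$, which is negligible compared with the contribution of the ball. Thus $2^{-s}\operatorname{vol}K$ approximates $\int\phi$ to the required accuracy.

Given a membership oracle and inner and outer balls, the algorithm of [7] approximates the volume of a convex body. Its time is polynomial in the dimension, the ratio of the radii, the inverse relative error and the logarithm of the inverse failure probability. A union bound over all estimates completes the proof. ∎

### 3.2 Dynamic Data Source Selection

The proof of (5) uses only local optimality, so the search need not restart when availability changes. Assume $|\mathcal F_t|\ge k$ at all times. The server drops unavailable sources, fills the vacancies arbitrarily, and resumes swapping within $\mathcal F_t$.

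**Approximation Ratio and Time Complexity.** As long as the estimates are accurate, (5) holds at every time against the best $c$ sources of $\mathcal F_t$. Suppose that selected sources become unavailable $Q$ times in total. Each departure lowers $h$ by at most $n$, and filling a vacancy cannot lower it. Hence the whole run makes at most $(k+Q)n/\delta$ swaps, regardless of its length and of the number of arrivals.

## 4 Evaluation

We evaluate the method analytically, first by test accuracy and then against validation-based selection. In this section $W=I$.

### 4.1 Test Accuracy

Let the test point be $x\sim\mathcal N(0,I_d)$, with label $\operatorname{sign}\langle x,\theta\rangle$. Classify it with a model drawn from the posterior given $F$. Write the expected accuracy as $\frac12+a(F)$.

**Theorem 3.** *For every $F$,*

$$\frac{g(F)}{Cd}-e^{-d}\le a(F)\le\frac{C\,g(F)}d.$$

*Consequently, with $k=c$ and probability at least $0.99$, the set $F$ of Theorem 2 satisfies*

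$$a(F)\ge\frac{\max_{|F'|\le c}a(F')}{C\ln(en)}-\varepsilon-e^{-d}.$$

*Proof.* Normalize $x$ to the unit sphere, and condition on $x$ and the training data. Let $\bar z$, $\nu$ and $1-\Delta$ be the posterior mean, median and variance of $z=\langle x,\theta\rangle$. Let $\rho$ be the posterior mean of $\operatorname{sign}z$. Averaging over $x$ and the data,

$$a(F)=\tfrac12\mathbb E\rho^2,\qquad \mathbb E\bar z^2=\mathbb E\Delta=g(F)/d.$$

The posterior of $z$ is a standard Gaussian reweighted by a log-concave function. By [3], it is the law of $T(G)$, where $G$ is standard normal and $T$ is increasing and 1-Lipschitz. Put $b=1-T'\in[0,1]$ and $\beta=\mathbb E_G\,b(G)$. The Gaussian Poincaré inequality gives $1-\Delta\le\mathbb E_GT'(G)^2\le1-\beta$, so $\beta\le\Delta$.

Let $\Phi$ be the standard normal distribution function. Since $\nu=T(0)$,

$$\bar z-\nu=\int_{-\infty}^0b\,\Phi-\int_0^\infty b\,(1-\Phi).$$

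Each integral is nonnegative and at most $1/\sqrt{2\pi}$. By the Mills ratio bound, each is also at most $\sqrt{\pi/2}\,\beta$. Multiplying these bounds gives $(\bar z-\nu)^2\le\Delta/2$. The triangle inequality in $L^2$ then yields

$$\frac{g(F)}{12d}\le\mathbb E\nu^2\le\frac{3g(F)}d. \tag{6}$$

Suppose $\nu\ge0$, the other case being symmetric. Since $T$ is 1-Lipschitz, $\rho\ge2\Phi(\nu)-1\ge\frac23\min\{\nu,1\}$. Next let $t$ be the largest number in $[0,1]$ with $T(-t)\ge0$. Then $\rho\le t$ and $\nu\ge t-\int_{-t}^0b\ge t-5\beta$. In either case,

$$\tfrac23\min\{|\nu|,1\}\le|\rho|\le|\nu|+5\beta. \tag{7}$$

Since $\beta^2\le\Delta$, (6) and (7) prove the upper bound.

For the lower bound, let $\mathcal E$ be the event $\|\omega_F\|^2\le8d$. We have $\mathbb E_x\bar z^4\le3\|\omega_F\|^4/d^2$ and $(\bar z-\nu)^4\le\Delta/2$. Hence $\mathbb E[\nu^4;\mathcal E]\le200\,g(F)/d$.

Jensen's inequality gives $\mathbb Ee^{\|\omega_F\|^2/4}\le2^{d/2}$. Together with $\nu^2\le2\bar z^2+1$, this gives $\mathbb E[\nu^2;\mathcal E^c]\le48e^{-d}$.

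Apply $\min\{\nu^2,M\}\ge\nu^2-\nu^4/M$ on $\mathcal E$, with $M=4800$. By (6),

$$M\,\mathbb E\min\{\nu^2,1\}\ge\frac{g(F)}{24d}-48e^{-d}.$$

Now (7) proves the lower bound. The final claim follows from (5). ∎

### 4.2 Comparison with Validation-Based Selection

Greedy selection [21] and sampled Shapley scores [19] choose sources by evaluating the models trained on subsets. We model such methods by an oracle that returns $g(F)$, for a set $F$ of any size, within a prescribed additive error.

**Theorem 4.** *Fix an integer $\alpha\ge1$ and let $c$ be sufficiently large. Consider a randomized algorithm that accesses the federation only through $c^\alpha$ oracle queries with error at most $c^{-\alpha}$, and outputs at most $c$ sources. There are a valid oracle and a federation with probit labels, $\kappa=1$, $N=c^4$, $d\le2c$ and $n\le c^{O_\alpha(1)}$, on which its expected gain is $O(\alpha/c)\cdot\mathrm{OPT}$.*

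On these federations, Theorem 2 gives ratio $O_\alpha(\ln c)$.

*Proof.* Put $s=2\alpha+2$, $\tau=c^{-\alpha}$ and $\theta=(\theta_V,\theta_E)\in\mathbb R^s\times\mathbb R^c$.

**Probes.** Let $\|v\|^2\le s+1$. A *probe* of $v$ consists of $M$ examples with feature $v$ and Gaussian thresholds of variance one. The threshold means are the midpoints of $M$ equal subintervals of $[-B,B]$, where $B=M^{1/4}$.

Put $z=\langle v,\theta\rangle$ and $\hat z=\frac{2B}M\sum_jy_j-B$. Given $z$, this estimate has variance at most $B^2/M$. Its mean is within $2B/M$ of the mean of $z+G$ clipped to $[-B,B]$, where $G$ is standard normal. Clipping costs at most $\mathbb E(z+G)^4/B^2$ in squared error. Therefore $\mathbb E(\hat z-z)^2=O_s(M^{-1/2})$.

**Federation.** Choose $M_1=c^{O_\alpha(1)}$ so that probes of size $M_1$ have squared error at most $\tau/d$.

- Every source probes every coordinate of $\theta_V$ with $M_1$ examples.
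- Each source is independently *rich* with probability $c^{-2}$. A rich source probes every coordinate of $\theta_E$ in the same way. Otherwise these examples have zero features.
- A uniformly random hidden set $O$ contains $c$ sources. Its $\ell$-th source also probes
$$v_\ell=\big((1,\ell/c,\dots,(\ell/c)^{s-1}),\ \lambda e_\ell\big)$$
with squared error at most $\lambda^2/2$. We fix $\lambda=c^{-O_\alpha(1)}$ below.

The matrix with rows $v_1,\dots,v_c$ has smallest singular value at least $\lambda$. Applying its pseudoinverse to the probe estimates recovers a $c$-dimensional projection of $\theta$ with squared error at most $c/2$. Hence $\mathrm{OPT}\ge g(O)\ge c/2$.

**Uninformative queries.** Define $g_0(\emptyset)=0$, and for nonempty $F$ let

$$g_0(F)=s+c\big(1-(1-c^{-2})^{|F|}\big).$$

We claim that

$$|g(F)-g_0(F)|\le\tau\quad\text{if }|F|\ge c^{5/2}\text{ or }|F\cap O|\le s. \tag{8}$$

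The coordinate probes always give $g(F)\ge g_0(F)-\tau$. If $|F|\ge c^{5/2}$, then $g(F)\le s+c\le g_0(F)+\tau$.

Now suppose $|F\cap O|\le s$. It suffices to show that the gain on $\theta_E$ is at most $\tau$ when no selected source is rich. In that event the labels can be simulated from two observations. The first is $\theta_V$ plus Gaussian noise of covariance $I/(NM_1)$. The second is

$$w=Z\theta_V+\lambda\theta_{E,J},$$

where $J$ indexes the selected hidden sources and $Z$ contains their Vandermonde rows.

Any $s$ such rows have determinant at least $c^{-s^2}$ in absolute value, and operator norm at most $s$. Thus $ZZ^\top\succeq\sigma^2I$ with $\sigma=c^{-s^2}s^{-s}$. Given the first observation, $w$ is Gaussian with covariance at least $\sigma^2I/(1+NM_1)$. Its cross-covariance with $\theta_{E,J}$ is $\lambda I$. The gain on $\theta_E$ is therefore at most $s\lambda^2(1+NM_1)/\sigma^2$. An inverse polynomial $\lambda$ makes this at most $\tau$, which proves (8).

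**Hiding.** Let the oracle answer $g_0(F)$ whenever this is valid, and $g(F)$ otherwise. Consider a run in which all answers are $g_0$. Its queries and output are independent of $O$. For any such set with $|F|<c^{5/2}$,

$$\Pr(|F\cap O|>s)\le(|F|c/N)^{s+1}\le c^{-\alpha-3/2}.$$

So, with probability at least $1-2c^{-3/2}$, the real run coincides with this run and its output satisfies (8). The gain of the output is then at most $s+2$, and it is always at most $d$. The expected gain is thus at most $s+3$. Some fixed choice of $O$ attains this bound. ∎

The construction also shows how far $g$ is from submodular. Starting from one source outside $O$, each hidden source adds at most $3/c$ by (8). Together, the hidden sources add $\Omega(c)$.

## 5 Conclusion

For linear classification with a Gaussian prior and known log-concave threshold noise, the error reduction of a set of sources is not submodular and cannot be optimized well by polynomially many approximate evaluations. It is nevertheless controlled by leave-one-out information. This yields an efficient $O(\kappa\ln(en))$-approximation, up to a small additive term, for arbitrary known feature distributions.

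Some loss is unavoidable unless $\mathrm P=\mathrm{NP}$ or, for randomized algorithms, $\mathrm{NP}\subseteq\mathrm{BPP}$. Sources that reveal the signs of coordinates make $g$ a multiple of a coverage function, for which ratios below $e/(e-1)$ are hard [8]. The factor $\ln(en)$ is necessary in Theorem 1(b), but we have not shown that every efficient algorithm must lose it. Whether a constant ratio is possible for unbounded $n$ and bounded $\kappa$ remains open.
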